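# THE APPROXIMATION THRESHOLD OF WORST-CASE RATIO ANALYSIS VIA SMOOTHING AT A CRITICAL TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A projection of $C$ classes to $m$ dimensions is only as good as the pair of classes it separates least. Pairwise worst-case ratio analysis (PWCRA) therefore maximizes the smallest ratio of a pair's between-class scatter to its own within-class scatter. Existing solvers return a stationary point or a truncated semidefinite solution, with no bound on the loss relative to the optimum. We determine the best exponent of this loss achievable in polynomial time, for every fixed $m\ge2$. A randomized algorithm comes within a factor $C^{2/m}\,\mathrm{polylog}\,C$ of the optimum for arbitrary class covariances, and the factor $C^{2/m-\varepsilon}$ is NP-hard. The standard semidefinite relaxation has the quadratically larger gap $C^{4/m-o(1)}$. The algorithm rests on a general fact about entropic smoothing: one can efficiently find a projection whose *worst* ratio matches, up to logarithms, the *global* optimum of the criterion smoothed on a logarithmic scale at temperature $2/m$. At every colder temperature this is hard. The proof lifts the softmax weights to matrices and rounds by descent on a superharmonic potential. The guarantee also survives a one-shot differentially private release of the class statistics.

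## 1 INTRODUCTION

Linear discriminant analysis averages over class pairs, so in a low target dimension it may merge two neighbouring classes. Worst-case criteria protect the least separated pair instead [3, 14, 20]. Among them, PWCRA measures every pair against its own within-class scatter [18], which suits classes with unequal covariances.

Two kinds of solver are available. The first relaxes the projection to a semidefinite matrix and keeps its leading eigenvectors [10, 18, 20]. The second is local. In particular, the ESRA algorithm of [1], our starting point, replaces the worst pair by a log-sum-exp and has stationary limit points. The accuracy and private utility bounds of [1] concern a global minimizer, which ESRA is not guaranteed to find. This leaves a basic question open: how much of the optimal separation can an efficient algorithm guarantee?

The best general bounds we know come from Gaussian rounding of semidefinite programs [5, 11, 17, 19]. For $K$ constraints and rank $m$, the rank reduction theorem of So, Ye and Zhang [17] loses $O(K^{2/m}\log K)$. With one constraint per class pair this is $O(C^{4/m}\log C)$, before orthonormality is enforced. We show that the exponent $4/m$ is inherent in that relaxation, and that the true exponent of the problem is $2/m$. For planar projections, the main setting of [1], the loss drops from about $C^2$ to about $C$.

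Our contributions are as follows.

(i) **The approximation threshold.** We give a $C^{2/m}\,\mathrm{polylog}\,C$ approximation and NP-hardness with the same exponent. The factor depends neither on the ambient dimension nor on any condition number.

(ii) **A critical temperature.** The smoothed global optimum can be matched in polynomial time at temperature $2/m$, and at no colder one unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

(iii) **The gap of the standard relaxation.** Its exponent is exactly $4/m$.

(iv) **Private utility in polynomial time.** Our utility bound applies to the projection actually computed.

Appendix E discusses the earlier ideas on which the proofs draw.

**Notation.** The target dimension $m\ge2$ is fixed, $d>m$, and $p=m/2$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $m$, unless stated otherwise. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The Stiefel manifold is $\mathcal S=\{T\in\mathbb R^{d\times m}:T^TT=I\}$, and $\mathcal F=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=m\}$.

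## 2 PROBLEM FORMULATION AND MAIN RESULTS

The input consists of rational class means $\mu_1,\dots,\mu_C\in\mathbb R^d$ and scatters $\Sigma_1,\dots,\Sigma_C\succeq0$. For each of the $K=\binom C2$ pairs $e=(i,j)$, put $\delta_e=\mu_i-\mu_j$ and $S_e=\Sigma_i+\Sigma_j$. As in [1], we assume $S_e\succ0$. We also assume $\delta_e\ne0$, since otherwise the optimum is zero. Define

$$u_e(X)=\delta_e^TX\delta_e,\qquad v_e(X)=\langle S_e,X\rangle,\qquad r_e(T)=\frac{u_e(TT^T)}{v_e(TT^T)}.$$

The PWCRA optimum, its standard relaxation and its smoothed version are

$$\mathrm{OPT}=\max_{T\in\mathcal S}\min_e r_e(T),\qquad \mathrm{SDP}=\max_{X\in\mathcal F}\min_e\frac{u_e(X)}{v_e(X)},\qquad \mathrm{OPT}_\tau=\max_{T\in\mathcal S}\Big(\sum_e r_e(T)^{-1/\tau}\Big)^{-\tau}.$$

The last quantity is the entropic smoothing of [1] applied to the logarithms of the ratios, because $-\log\mathrm{OPT}_\tau=\min_T\tau\log\sum_e\exp(-\tau^{-1}\log r_e(T))$. It satisfies $K^{-\tau}\mathrm{OPT}\le\mathrm{OPT}_\tau\le\mathrm{OPT}$.

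**Theorem 2.1 (Approximation threshold).**

*(a) A randomized polynomial-time algorithm returns, with probability at least $1/2$, a matrix $T\in\mathcal S$ with*

$$\min_e r_e(T)\ge\mathrm{OPT}/\Gamma,\qquad \Gamma\asymp C^{2/m}(\log C)^{2+4/m}.$$

*(b) For every $\varepsilon>0$, approximating $\mathrm{OPT}$ within $C^{2/m-\varepsilon}$ is NP-hard, even when all $\Sigma_k=I$.*

**Theorem 2.2 (Critical temperature).**

*(a) For any $K$ vectors $\delta_e\neq0$ and matrices $S_e\succ0$, whether or not they come from classes, a randomized polynomial-time algorithm returns, with probability at least $1/2$, a matrix $T\in\mathcal S$ with*

$$\min_e r_e(T)\gtrsim \mathrm{OPT}_{2/m}/\log^2(2K).$$

*(b) For fixed $0<\tau<2/m$, no such algorithm guarantees $K^{-o(1)}\mathrm{OPT}_\tau$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Repetition makes the failure probabilities exponentially small. Convex programs are solved by the ellipsoid method. As is customary, the rounding is described in real arithmetic with Gaussian sampling.

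## 3 AN ALGORITHM THAT MATCHES THE SMOOTHED OPTIMUM

### 3.1 Lifting the softmax weights

For $u,v\ge0$, let $\psi(u,v)=v^p/u^{p-1}$. If $p=1$ this means $\psi=v$. If $p>1$, we set $\psi(0,0)=0$ and $\psi(0,v)=\infty$ for $v>0$. Since $p\ge1$, the function $\psi$ is convex and positively homogeneous, and hence subadditive.

Let $E$ be a set of at most $N$ indices, each with a vector $\delta_e$ and a matrix $A_e\succ0$. Throughout, $N$ is at least a sufficiently large constant $N_0(m)$. We call matrices $Y_e\succeq0$, $e\in E$, a *share system* if $X=\sum_eY_e\in\mathcal F$ and

$$\sum_{e\in E}\psi\big(u_f(Y_e),\langle A_f,Y_e\rangle\big)\le u_f(Y_f)+\frac{u_f(X)}N\qquad\text{for all }f\in E.\tag{1}$$

These constraints are convex. They require each pair to own a part $Y_f$ of $X$, which the rounding uses to repair that pair.

To see that (1) is a relaxation, let $T^\star$ attain $\mathrm{OPT}_{2/m}$ and put $X^\star=T^\star T^{\star T}$. Take $A_e=\rho S_e$ with $\rho\le\mathrm{OPT}_{2/m}$. Let $w_e=r_e(T^\star)^{-p}/\sum_gr_g(T^\star)^{-p}$ be the softmax weights, and set $Y_e=w_eX^\star$. The left side of (1) is then

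$$u_f(X^\star)\,\big(\rho/r_f(T^\star)\big)^p\le w_f\,u_f(X^\star)=u_f(Y_f).\tag{2}$$

**Theorem 3.1 (Rounding).** *Suppose we are given a share system and a matrix $Q\succeq I/(2m)$ with $\langle Q,X\rangle\le1$. With probability at least $1/2$, Algorithm 1 stops in time polynomial in $N$ and $d$ at a matrix $W\in\mathbb R^{d\times m}$ such that*

$$u_f(WW^T)\ge\frac\kappa4\Big(\langle A_f,WW^T\rangle+\frac{u_f(X)}N\Big)\quad\text{for all }f\in E,\qquad \kappa\asymp\frac1{\log^2N}.\tag{3}$$

*Moreover, $\langle Q,WW^T\rangle\lesssim1$ and all singular values of $W$ are $\asymp1$ (for the proof, see Appendix A).*

The polar factor $T=W(W^TW)^{-1/2}$ satisfies $\sigma_{\min}^2(W)\,TT^T\preceq WW^T\preceq\sigma_{\max}^2(W)\,TT^T$. Orthonormalization therefore changes every ratio by at most a constant factor. Theorem 2.2(a) follows from (2) and (3) with $N=\max\{K,N_0\}$ and $Q=I/m$, by trying the powers of two for $\rho$ and keeping the best output (Appendix B.1).

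### 3.2 Descent on a superharmonic potential

We first regularize. Replace each $Y_e$ by $(Y_e+X/|E|)/2$, which leaves $X$ unchanged, and put

$$B_f=\tfrac14\big(A_f+\delta_f\delta_f^T/N\big),\qquad \psi_f(Y)=\psi\big(u_f(Y),\langle B_f,Y\rangle\big).$$

Appendix A.1 shows that the new shares satisfy

$$0<\sum_e\psi_f(Y_e)\le u_f(Y_f).\tag{4}$$

Let $M\ge2$ be a constant, fixed in Appendix A.4. Define $L=3\ln N$, $\eta=1/L$ and $a=(30p^2L^2)^p$, and define $\kappa$ by $(2\kappa)^{-p}=8Ma$. For $N\ge N_0$ we have $1/N\le\kappa\le1$. Set

$$b_f(W)=\langle B_f,WW^T+X\rangle,\qquad x_f(W)=\frac{u_f(WW^T)}{b_f(W)}\in[0,4N].$$

Call $f$ *violated* at $W$ if $x_f(W)<\kappa$. If no index is violated, then (3) holds. The potential of $f$ is

$$\varphi_f(W)=b_f(W)\,h(x_f(W)),\qquad h(x)=\int_{x+\kappa}^{5N}(y/\kappa)^\eta\,y^{-p}\,dy\ \ge0.$$

As a function of $W^T\delta_f\in\mathbb R^m$, this is a strictly superharmonic perturbation of the Newtonian potential. For $Y\succeq0$, write $\mathcal L_Yg(W)=\frac14\mathbb E\,D^2g(W)[\Delta,\Delta]$, where $\Delta$ has $m$ independent $\mathcal N(0,Y)$ columns.

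**Lemma 3.2 (Curvature).** *For all $W$ and $Y\succeq0$,*

$$\mathcal L_Y\varphi_f(W)\le a\,\psi_f(Y)-2Ma\,u_f(Y)\,\mathbf 1[f\text{ is violated at }W]$$

*(for the proof, see Appendix A.2).*

Thus a random move with covariance $Y_e$ harms $f$ at a rate of at most $a\psi_f(Y_e)$, wherever $W$ is. Constraint (4) balances this harm against the benefit to a violated pair. To use that balance, we solve the linear system

$$Mz_e=\sum_fc_f\psi_f(Y_e)+\langle Q,Y_e\rangle+\frac1N,\qquad c_f=\frac{z_f}{u_f(Y_f)}.\tag{5}$$

By (4), the nonnegative matrix $(\psi_f(Y_e)/u_f(Y_f))_{e,f}$ has column sums at most one. The Neumann series therefore gives a solution with $Mz_e\ge1/N$, and summing (5) gives $\sum_ez_e\le2/(M-1)$. Define

$$F(W)=\sum_fc_f\varphi_f(W)+\frac ap\big\langle Q,(W-W_0)(W-W_0)^T\big\rangle.$$

The operator $\mathcal L_Y$ sends the last term to $a\langle Q,Y\rangle$. Hence Lemma 3.2 and (5) give

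$$e\text{ is violated at }W\quad\Longrightarrow\quad\mathcal L_{Y_e}F(W)\le-Maz_e<0.\tag{6}$$

In particular, no local minimum of $F$ has a violated pair.

**Algorithm 1.**

1. Regularize the shares and solve (5).
2. Draw $W_0$ with independent $\mathcal N(0,X)$ columns, and set $W=W_0$.
3. While some $e$ is violated, factor $Y_e=\sum_{l=1}^dy_ly_l^T$. Consider the $2md$ matrices obtained by adding $\pm t y_l$ to one column of $W$, and move to the one with the smallest $F$.

The step size $t=N^{-O(1)}$ and a polynomial cap on the number of moves are given in Appendices A.3 and A.4.

## 4 FROM THE SMOOTHED OPTIMUM TO THE WORST CASE

The general bound $\mathrm{OPT}_{2/m}\ge K^{-2/m}\mathrm{OPT}$ only recovers the exponent $4/m$. To improve on it, we use the fact that separated classes form a packing in $\mathbb R^m$, so that few classes of a given size lie near any one class.

Unequal covariances obstruct a direct use of this fact. Classes on a line with means $2^i$ and standard deviations $2^i$ have all $K$ ratios in $[1/5,1]$. We therefore keep only the pairs that are not implied by others.

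Let $N=\max\{C^2,N_0\}$, let $\rho\le\mathrm{OPT}$, and let $T^\star$ attain $\mathrm{OPT}$. Put $y_i=T^{\star T}\mu_i$. A family $D=(D_{ij})$ of integer powers of two is *valid* if $\|y_i-y_j\|\le D_{ij}$ for all pairs.

For $t\in\mathbb Z$, the *$t$-clusters* are the components of the graph with edges $\{g:D_g\le2^t\}$. The *leader* of a cluster is its least index. The *level* of a pair is the least $t$ at which its two classes share a $t$-cluster. Put $\ell=\lceil3\log_2N\rceil$. A pair of level $t$ is *essential* if both of its classes are leaders of $(t-\ell)$-clusters. It is *long* if $\|y_i-y_j\|\ge D_{ij}/N^2$.

**Lemma 4.1 (Packing).** *There is a number $\Lambda\asymp C\log^2N$, with $\Lambda\ge1$ and depending only on $C$ and $m$, such that for every valid $D$,*

$$\sum_{f\text{ essential and long}}\big(\rho/r_f(T^\star)\big)^p\le\Lambda$$

*(for the proof, see Appendix B.2).*

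The distances $\|y_i-y_j\|$ are unknown. However, the relaxation either nearly attains each bound $D_g$ or shows that the bound can be halved.

**Lemma 4.2 (Finding the scales).** *Given $\rho\le\mathrm{OPT}$, one can compute in polynomial time a valid $D$ and a share system on its essential pairs, with $A_f=\rho\Lambda^{-1/p}S_f$, such that every pair $g$ satisfies*

$$\frac{D_g^2}{8N}\le u_g(X)\le2D_g^2,\qquad\rho\,v_g(X)\le2D_g^2\tag{7}$$

*(for the proof, see Appendix B.3).*

Theorem 3.1 then separates the essential pairs, and every other pair inherits the separation of its leaders. This proves Theorem 2.1(a), as Appendix B.4 verifies.

## 5 LOWER BOUNDS

The hardness proof builds polynomially many $m$-dimensional boxes in $\mathbb R^d$ from a Boolean formula. Some linear map to $\mathbb R^m$ is nonzero on all the boxes exactly when the formula is satisfiable. Each box is then replaced by two grids of class means, with spacings proportional to $1/k$ and $1/(k+1)$. As on a vernier scale, the differences between the grids fill the box at resolution $1/k^2$. Roughly $k^m$ classes thus produce a gap of $k^2$ in the ratio. Appendix C proves Theorems 2.1(b) and 2.2(b) in this way.

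No analysis that compares its output with $\mathrm{SDP}$ can reach this threshold.

**Proposition 5.1 (Gap of the standard relaxation).** *Every instance has $\mathrm{SDP}/\mathrm{OPT}\lesssim C^{4/m}\log^2C$. For every $\varepsilon>0$ and all large $C$, some instance has $\mathrm{SDP}/\mathrm{OPT}\ge C^{4/m-\varepsilon}$ (for the proof, see Appendix C.3).*

## 6 PRIVATE UTILITY IN POLYNOMIAL TIME

The mechanism of [1] releases the class counts, sums and second moments once, with Gaussian noise. From these it reconstructs means $\hat\mu_k$ and scatters $\hat\Sigma_k\succeq0$. Suppose that the samples have norm at most one and that the budget is $(\varepsilon_0,\delta_0)$ with $\varepsilon_0<1$. Put

$$\vartheta=\big(\sqrt d+\sqrt{\log C}\big)\sqrt{\log(2/\delta_0)}\big/\varepsilon_0.$$

If the smallest class size $n_{\min}$ is at least a large constant times $\vartheta$, then with probability at least $0.9$ all classes satisfy

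$$\|\hat\mu_k-\mu_k\|\lesssim\vartheta/n_{\min},\qquad\|\hat\Sigma_k-\Sigma_k\|_2\lesssim\vartheta\tag{8}$$

[1, Lemma 4.3 and (S60)].

**Corollary 6.1 (Private approximation).** *Running the algorithm of Theorem 2.1(a) on $(\hat\mu_k,\hat\Sigma_k)$ is $(\varepsilon_0,\delta_0)$-differentially private. Suppose that $S_e\succeq\lambda I$ for all pairs and that, for a large enough constant $c$,*

$$\min\{n_{\min},\lambda\}\ge c\,\vartheta,\qquad n_{\min}^2\,\lambda\,\mathrm{OPT}\ge c\,\Gamma\vartheta^2.$$

*Then the output has $\min_er_e(T)\ge\mathrm{OPT}/(16\Gamma)$ with probability at least $0.45$ (for the proof, see Appendix D).*

## 7 LIMITATIONS

We determine the exponent of $C$ but not the lower-order factors, and we do not track the dependence on $m$. The algorithm needs $m\ge2$, because $\psi$ is not convex when $m=1$. The running time is a polynomial of high degree, and we make no claim of practical speed. The sample requirement of Corollary 6.1 is not claimed to be optimal.

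## 8 CONCLUSION

For every fixed $m\ge2$, the polynomial-time approximation exponent of PWCRA is $2/m$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is half the exponent of the standard relaxation. The same number is the coldest temperature at which an efficient algorithm can match the smoothed global optimum.

## A PROOFS OF THE ROUNDING RESULTS

### A.1 Proof of (4)

Write $Y_e$ for the old shares, $Y_e'$ for the new ones, and $\psi_f^A(Y)=\psi(u_f(Y),\langle A_f,Y\rangle)$. Convexity, homogeneity and subadditivity give

$$\sum_e\psi_f^A(Y_e')\le\tfrac12\sum_e\psi_f^A(Y_e)+\tfrac12\psi_f^A(X)\le\sum_e\psi_f^A(Y_e).$$

The inequality $(\alpha+\beta)^p\le2^{p-1}(\alpha^p+\beta^p)$ gives $\psi_f\le\frac14(\psi_f^A+u_f/N)$. Therefore, by (1),

$$\sum_e\psi_f(Y_e')\le\tfrac14\big(u_f(Y_f)+2u_f(X)/N\big)\le u_f(Y_f').$$

The sum is positive because $B_f\succ0$ and $X\ne0$. ∎

### A.2 Proof of Lemma 3.2

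Drop the index $f$, and write $u=u_f(WW^T)$, $U=u_f(Y)$ and $V=\langle B_f,Y\rangle$. Put $s=x+\kappa$, $\omega=(s/\kappa)^\eta$ and $q=p-\eta>0$. Since $5N/\kappa\le N^3$ and $p\ge1$,

$$1\le\omega\le3,\qquad 0\le h\le3Ls^{1-p},\qquad h'=-\omega s^{-p},\qquad h''=q\,\omega s^{-p-1}.\tag{9}$$

*Step 1, the second derivative.* In the direction $\Delta$,

$$D^2\varphi=h'\,D^2u+(h-xh')\,D^2b+\frac{h''}b(Du-x\,Db)^2.$$

The Gaussian moments are

$$\mathbb ED^2u=4pU,\quad\mathbb ED^2b=4pV,\quad\mathbb E(Du)^2=4uU,\quad\mathbb E(Db)^2=4\operatorname{tr}(W^TBYBW)\le4bV.$$

By the triangle inequality in $L^2$,

$$\mathcal L_Y\varphi\le ph'U+p(h-xh')V+xh''\big(\sqrt U+\sqrt{xV}\big)^2.$$

*Step 2, separating $U$ and $V$.* Bound the square by $(1+\theta)U+(1+1/\theta)xV$ with $\theta=\eta/(2q)$, so that $q(1+\theta)=p-\eta/2$. Using $x/s=1-\kappa/s$, the coefficient of $U$ becomes

$$-\omega s^{-p}\Big[\frac\eta2+\Big(p-\frac\eta2\Big)\frac\kappa s\Big]\le-\frac1{2Ls^p}-\frac\kappa{2s^{p+1}}.$$

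By (9), the coefficient of $V$ is at most $3(pL+p+q+2q^2L)s^{1-p}\le15p^2Ls^{1-p}$. Hence

$$\mathcal L_Y\varphi\le\Big[15p^2Ls^{1-p}V-\frac U{2Ls^p}\Big]-\frac{\kappa U}{2s^{p+1}}.$$

*Step 3, eliminating $s$.* If $U>0$ and the bracket is positive, then $1/s<30p^2L^2V/U$. The bracket is then at most

$$15p^2LV\,(30p^2L^2V/U)^{p-1}\le a\,\psi(U,V).$$

If $U=0$, the same bound follows from the conventions for $\psi$. Finally, if $f$ is violated then $s\le2\kappa$, so $\kappa/(2s^{p+1})\ge(2\kappa)^{-p}/4=2Ma$. ∎

### A.3 Each move makes progress

Let $e$ be violated. Let $H$ range over the $md$ matrices that have one column equal to some $y_l$ and all other columns zero. Then $\sum_HD^2F[H,H]=4\mathcal L_{Y_e}F$.

We bound the third derivative of $\varphi_f$ along the line $W+tH$. Put $\beta=\langle B_f,HH^T\rangle$. Since $HH^T\preceq Y_e\preceq X$, we have $\beta\le b$ on the whole line. Also $|b'|\le2\sqrt{b\beta}$ and $b''=2\beta$, and the derivatives of $u$ obey $4N$ times these bounds.

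Because $1/N\le s\le5N$, the second and third partial derivatives of $(u,b)\mapsto b\,h(u/b)$ are bounded by $N^{O(1)}/b$ and $N^{O(1)}/b^2$, respectively. The chain rule gives

$$|\varphi_f'''|\le N^{O(1)}\beta^{3/2}b^{-1/2}\le N^{O(1)}\beta.$$

Since $u_f(Y_e)\le4N\langle B_f,Y_e\rangle$, the values $\beta$ sum over $H$ to

$$m\langle B_f,Y_e\rangle\le m(4N)^{p-1}\psi_f(Y_e).$$

By (5), $\sum_fc_f\psi_f(Y_e)\le Mz_e$. Taylor's theorem and (6) now give

$$\sum_H\big[F(W+tH)+F(W-tH)-2F(W)\big]\le-4t^2Maz_e+t^3N^{c_1}Mz_e$$

for a constant $c_1=c_1(m)$. Take $t=N^{-c_1}$. As $a\ge1$ and $Mz_e\ge1/N$, the right side is at most $-3t^2/N$. Thus each move lowers $F$ by at least $t^2/(mdN)$. Since $F\ge0$, the algorithm stops within $mdNF(W_0)/t^2$ moves.

### A.4 Proof of Theorem 3.1

We identify three events, each of probability at least $7/8$. The constants in Steps 1–3 do not depend on $M$.

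*Step 1, the initial potential.* By (9), $\varphi_f\le3L\,b^pu^{1-p}$. At $W_0$, the variable $u$ is distributed as $u_f(X)\chi_m^2$. The variable $b$ is a constant plus a nonnegative combination of $\chi^2$ variables, with mean $(m+1)\langle B_f,X\rangle$. By Minkowski's inequality, its $L^{2p^2}$ norm is $\lesssim\langle B_f,X\rangle$.

Apply Hölder's inequality with exponents $2p$ and $2p/(2p-1)$. The required negative moment of $\chi_m^2$ is finite because $2p(p-1)/(2p-1)<p$. With subadditivity and (4), we obtain

$$\mathbb E\varphi_f(W_0)\lesssim L\,\psi_f(X)\le L\,u_f(Y_f).$$

Therefore $\mathbb EF(W_0)\lesssim L\sum_fz_f\lesssim L/M$. By Markov's inequality, $F(W_0)\lesssim L/M$ with probability at least $7/8$.

*Step 2, the initial norm.* Markov's inequality also gives $\langle Q,W_0W_0^T\rangle\le8m$ with probability at least $7/8$.

*Step 3, the smallest singular value.* Let $Z_k$ be the squared distance from column $k$ of $W_0$ to the span of the other columns. Given those columns, $Z_k$ is a nonnegative combination of independent $\chi_1^2$ variables. Its mean is at least $\operatorname{tr}X-(m-1)=1$, because $X\preceq I$. Hence

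$$\Pr[Z_k\le\zeta]\le\mathbb E\exp(1-Z_k/\zeta)\le\exp(1)\,(1+2/\zeta)^{-1/2}\le2\sqrt\zeta.$$

Take $\zeta=(16m)^{-2}$. With probability at least $7/8$,

$$\sigma_{\min}(W_0)^{-2}\le\operatorname{tr}(W_0^TW_0)^{-1}=\sum_kZ_k^{-1}\le256m^3.$$

*Step 4, conclusion.* On all three events, the algorithm stops after $O(dNL/t^2)$ moves, and (3) holds. Since $F(W)\le F(W_0)$ and $a\ge L$,

$$\frac{\|W-W_0\|_F^2}{2m}\le\big\langle Q,(W-W_0)(W-W_0)^T\big\rangle\lesssim\frac1M.$$

Fix $M=M(m)$ so that $\|W-W_0\|_F^2\le1/(1024m^3)$, and then fix $N_0$. It follows that $\sigma_{\min}(W)\gtrsim1$. The triangle inequality and Step 2 give $\|W\|_F^2/(2m)\le\langle Q,WW^T\rangle\lesssim1$. ∎

## B PROOFS OF THE APPROXIMATION RESULTS

### B.1 Solving the convex programs

Let "poly" denote a polynomial in the input length. Both $\mathrm{OPT}$ and $\mathrm{OPT}_{2/m}$ lie in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$, where the lower bound follows by taking a uniformly random $T$. We try every power of two in this range for $\rho$, cap the running time of each trial, and keep the best output. One trial has $\rho$ between half the relevant optimum and that optimum.

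Whenever we need a program to be solved, we exhibit a witness $Y_e=w_eX^\star$ that satisfies every scalar inequality with slack at least $2^{-\mathrm{poly}}$. Mix the witness, with weight $2^{-\mathrm{poly}}$, with the point $Y_e=mI/(d|E|)$. By convexity the mixture keeps half the slack, and it satisfies the semidefinite constraints with margin $2^{-\mathrm{poly}}$. Near the mixture all constraint functions are $2^{\mathrm{poly}}$-Lipschitz.

The feasible set therefore contains a ball of radius $2^{-\mathrm{poly}}$ in the hyperplane $\operatorname{tr}X=m$. The ellipsoid method [8] then finds a feasible point in polynomial time.

### B.2 Proof of Lemma 4.1

*Step 1, few classes take part at each level.* Let $n_t$ be the number of $t$-clusters, and let $V_t$ be the set of classes in essential pairs of level $t$. A $t$-cluster made of $k$ clusters of level $t-\ell$ contributes nothing to $V_t$ if $k=1$. Otherwise it contributes at most $k\le2(k-1)$ classes. Thus $|V_t|\le2(n_{t-\ell}-n_t)$, and telescoping gives $\sum_t|V_t|\le2\ell C$.

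*Step 2, packing.* Put $s_i^2=\rho\langle\Sigma_i,T^\star T^{\star T}\rangle$. Since $\rho\le\mathrm{OPT}$, we have $s_i^2+s_j^2\le\|y_i-y_j\|^2$. The open balls with centres $y_i$ and radii $s_i/2$ are therefore disjoint.

Fix $j$ and $R>0$. The balls of the classes $i\neq j$ with $\|y_i-y_j\|\le R$ lie within distance $2R$ of $y_j$. Comparing volumes gives

$$\sum_{i:\ R/2<\|y_i-y_j\|\le R}\frac{s_i^m}{\|y_i-y_j\|^m}\le8^m.\tag{10}$$

*Step 3, summation.* A pair of level $t$ has $D_{ij}\ge2^t$. It is also joined by a path of fewer than $C$ edges with $D_g\le2^t$. If it is long, then

$$2^t/N^2\le\|y_i-y_j\|\le C2^t,$$

a range of $O(\log N)$ dyadic scales. Moreover,

$$\big(\rho/r_{ij}(T^\star)\big)^p\lesssim\frac{s_i^m+s_j^m}{\|y_i-y_j\|^m}.$$

Summing (10) over these scales and over $j\in V_t$ bounds the contribution of level $t$ by $O(|V_t|\log N)$. Step 1 completes the proof. ∎

### B.3 Proof of Lemma 4.2

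Start with $D_g\ge\|\delta_g\|$, which is valid. For the current $D$, let $E$ be the set of essential pairs. Let $\mathcal P(D)$ be the convex set of families $(Y_e\succeq0)_{e\in E}$ with $X=\sum_eY_e\in\mathcal F$ such that

$$u_g(X)\le2D_g^2,\qquad\rho\,v_g(X)\le2D_g^2\qquad\text{for all pairs }g,$$

$$\sum_e\psi\big(u_f(Y_e),\langle A_f,Y_e\rangle\big)\le u_f(Y_f)+2D_f^2/N^4\qquad\text{for all }f\in E.\tag{11}$$

By Lemma 4.1, some probability vector $w$ on $E$ has $w_f\ge(\rho/r_f(T^\star))^p/\Lambda$ for every long $f$. Put $X^\star=T^\star T^{\star T}$ and $Y_e=w_eX^\star$. The first two constraints hold with slack, since $\rho v_g(X^\star)\le u_g(X^\star)\le D_g^2$.

The left side of (11) equals $u_f(X^\star)(\rho/r_f(T^\star))^p/\Lambda$. For long $f$ this is at most $u_f(Y_f)$. For the other $f$ it is at most $u_f(X^\star)<D_f^2/N^4$. So the witness lies in $\mathcal P(D)$ with slack.

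For each pair $g=(i,j)$, search for a point of $\mathcal P(D)$ with $u_g(X)\ge D_g^2/8$. If $\|y_i-y_j\|\ge D_g/2$, the search succeeds by Appendix B.1. If it fails, halving $D_g$ therefore preserves validity, and we restart with the new $D$. A valid $D$ has $D_g^2\ge\rho\,\lambda_{\min}(S_g)$, so there are polynomially many restarts.

Once all $K$ searches succeed, average their solutions. The average lies in $\mathcal P(D)$ and satisfies (7). Finally,

$$2D_f^2/N^4\le16u_f(X)/N^3\le u_f(X)/N,$$

so (11) implies (1). ∎

### B.4 Proof of Theorem 2.1(a)

Take $\mathrm{OPT}/2\le\rho\le\mathrm{OPT}$. Apply Theorem 3.1 to the output of Lemma 4.2, with

$$Q=\frac I{2m}+\sum_g\frac{\delta_g\delta_g^T+\rho S_g}{8ND_g^2}.$$

By (7), $\langle Q,X\rangle\le1$. Put $\xi_i=W^T\mu_i$ and $\sigma_i^2=\rho\langle\Sigma_i,WW^T\rangle$. The bound $\langle Q,WW^T\rangle\lesssim1$ gives, for every pair,

$$\|\xi_i-\xi_j\|^2+\sigma_i^2+\sigma_j^2\lesssim ND_{ij}^2.\tag{12}$$

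Let $(i,j)$ be any pair, of level $t$. Let $i'$ and $j'$ be the leaders of the $(t-\ell)$-clusters of $i$ and $j$. The pair $(i',j')$ also has level $t$ and is essential. By (3) and (7),

$$\|\xi_{i'}-\xi_{j'}\|^2\ge\frac\kappa4\Big(\Lambda^{-1/p}(\sigma_{i'}^2+\sigma_{j'}^2)+\frac{4^t}{8N^2}\Big)\ge\frac{4^t}{32N^3}.\tag{13}$$

If $i\ne i'$, the two are joined by fewer than $C\le\sqrt N$ edges with $D_g\le2^t/N^3$. Then (12) gives $\|\xi_i-\xi_{i'}\|^2\lesssim4^t/N^4$ and $\sigma_i^2\lesssim4^t/N^5$. The same holds for $j$. For $N\ge N_0$, it follows that

$$\|\xi_i-\xi_j\|\ge\tfrac12\|\xi_{i'}-\xi_{j'}\|,\qquad\sigma_i^2+\sigma_j^2\le\sigma_{i'}^2+\sigma_{j'}^2+\frac{4^t}{8N^2}.$$

Since $\Lambda\ge1$, (13) yields

$$\|\xi_i-\xi_j\|^2\ge\frac\kappa{16}\Lambda^{-1/p}(\sigma_i^2+\sigma_j^2).$$

The polar factor $T$ of $W$ therefore satisfies

$$\min_er_e(T)\gtrsim\kappa\,\Lambda^{-2/m}\rho\gtrsim\frac{\mathrm{OPT}}{C^{2/m}(\log C)^{2+4/m}}.\qquad∎$$

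## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Theorem 2.1(b)

We reduce from not-all-equal 3-SAT with three distinct variables per clause, which is NP-complete [15]. Let the formula have $\nu$ variables, and put $d=\nu+m-1$. Name the standard basis vectors $e_1,\dots,e_\nu,a_2,\dots,a_m$. Represent a clause by the vector $\pm e_i\pm e_j\pm e_l$, with the signs of its literals. Set

$$H=m!\,\nu^{m^2},\qquad\theta=\frac3{4H},\qquad\Theta=3\theta^{-m}.$$

*Step 1, the boxes.* A box is a set $\{o+\sum_{l=1}^mt_lq_l:|t_l|\le\theta_l\}$ with $\theta_2=\dots=\theta_m=\Theta$. We use all boxes of the following three kinds.

- *Exchange boxes:* $o,q_1,\dots,q_m$ are distinct basis vectors, and $\theta_1=\theta$.
- *Variable boxes:* $o=e_j$, $q_1=e_i$ with $i\ne j$, $q_l=a_l$ for $l\ge2$, and $\theta_1=3/4$.
- *Clause boxes:* $o=e_1$, $q_1$ is a clause vector, $q_l=a_l$ for $l\ge2$, and $\theta_1=3/4$.

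There are $\nu^{O(1)}$ boxes. For a linear map $G:\mathbb R^d\to\mathbb R^m$, write $[q_1,\dots,q_m]=|\det(Gq_1,\dots,Gq_m)|$.

*Step 2, if the formula is unsatisfiable, every $G$ vanishes somewhere in a box.* Suppose that some $G$ does not. The boxes are compact, so after a small perturbation $G$ has rank $m$. Scale $G$ so that the largest bracket of basis vectors is one.

Consider a box with $[q_1,\dots,q_m]\ge\theta^m$. By Cramer's rule, the solution of $G(o+\sum_lt_lq_l)=0$ has $|t_l|\le3\theta^{-m}=\Theta$ for all $l$. It lies outside the box, so $|t_1|>\theta_1$. That is,

$$[o,q_2,\dots,q_m]>\theta_1\,[q_1,\dots,q_m].\tag{14}$$

Start from a set of basis vectors with bracket one. At most $m-1$ exchanges bring in all of $a_2,\dots,a_m$, and by (14) each one multiplies the bracket by at least $\theta$. Hence the numbers $w_i=\det(Ge_i,Ga_2,\dots,Ga_m)$ satisfy $w_{\max}=\max_i|w_i|\ge\theta^{m-1}$.

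The variable boxes now give $|w_j|>\frac34w_{\max}$ for all $j$. Under the assignment $\operatorname{sign}(w)$, some clause has three equal literals. Its box has $[q_1,\dots,q_m]>\frac94w_{\max}$, so (14) gives $|w_1|>\frac{27}{16}w_{\max}$. This is a contradiction.

*Step 3, a satisfying assignment avoids the boxes with a margin.* Given a satisfying assignment $x\in\{\pm1\}^\nu$, let $Ge_i=x_i(1,i,\dots,i^{m-1})^T$, and let $Ga_l$ be the $l$-th unit vector.

A bracket of distinct basis vectors is, up to sign, a generalized Vandermonde determinant with distinct positive nodes. It is therefore an integer in $[1,H]$. In the variable and clause boxes, both $[q_1,\dots,q_m]$ and $[o,q_2,\dots,q_m]$ equal one.

So for every box, $Z=(Gq_1,\dots,Gq_m)$ is an invertible integer matrix with entries of size $\nu^{O(1)}$, and

$$|(Z^{-1}Go)_1|\ge\tfrac43\theta_1.\tag{15}$$

*Step 4, the classes.* Let $\gamma=\theta/8$, and let $k$ be a positive integer. For each box, form the two grids

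$$P=\Big\{o+\frac\gamma k\sum_l\alpha_lq_l:\ \alpha\in\mathbb Z^m,\ \frac{\gamma|\alpha_l|}k\le\theta_l+\gamma\Big\},\qquad P'=\Big\{\frac\gamma{k+1}\sum_l\beta_lq_l:\ \beta\in\{0,\dots,k\}^m\Big\}.$$

Translate both grids of the $g$-th box by $gRe_1$, for a sufficiently large $R=\nu^{O(1)}$. The resulting points are the class means, and all scatters are $I$. Thus $k^m\le C\le\nu^{O(1)}k^m$.

*Step 5, the satisfiable case.* Use the map $G$ of Step 3. After applying $Z^{-1}G$, two points of the same grid differ by at least $\gamma/(k+1)$. By (15), a point of $P$ and a point of $P'$ differ in the first coordinate by at least $\theta_1/3-2\gamma\ge\theta/12$. Since $\|Ge_1\|\ge1$, the choice of $R$ separates the images of points from different boxes by at least one.

Hence $\|G\delta_e\|\ge\nu^{-O(1)}/k$ for every pair. An orthonormal basis $T$ of the row space of $G$ satisfies $\|T^T\delta_e\|\ge\|G\delta_e\|/\|G\|_2$. Therefore $\mathrm{OPT}\ge\nu^{-O(1)}k^{-2}$.

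*Step 6, the unsatisfiable case.* Any $t_l$ with $|t_l|\le\theta_l$ can be written as

$$\frac{t_l}\gamma=\frac jk+\frac{\beta_l}{k(k+1)}+\zeta=\frac{j+\beta_l}k-\frac{\beta_l}{k+1}+\zeta,$$

where $j\in\mathbb Z$, $\beta_l\in\{0,\dots,k\}$ and $0\le\zeta<k^{-2}$. The integer $\alpha_l=j+\beta_l$ satisfies $\gamma|\alpha_l|/k\le\theta_l+\gamma$. So every point of a box is within $O(k^{-2})$ of $P-P'$. Applying Step 2 to $G=T^T$ gives $\mathrm{OPT}\lesssim k^{-4}$.

The two cases differ by a factor of at least $\nu^{-O(1)}k^2\ge\nu^{-O(1)}C^{2/m}$. Taking $k$ to be a sufficiently large fixed power of $\nu$ makes this exceed $C^{2/m-\varepsilon}$. ∎

### C.2 Proof of Theorem 2.2(b)

Let all $\Sigma_k=I$, and let $\zeta$ be the smallest distance between the means $y_i$ under an optimal projection. For $R\ge1$, only $O(R^m)$ of them lie within $R\zeta$ of a given one. Since $2/\tau>m$, summing over dyadic $R$ gives

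$$\sum_{i<j}\big(\zeta/\|y_i-y_j\|\big)^{2/\tau}=O_{m,\tau}(C).$$

Thus $\mathrm{OPT}_\tau$ is at least a constant times $C^{-\tau}\mathrm{OPT}$. The assumed algorithm would approximate $\mathrm{OPT}$ within $C^{\tau+o(1)}$. By Theorem 2.1(b), this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### C.3 Proof of Proposition 5.1

If $X$ attains $\mathrm{SDP}$, then $Y_e=X/K$ is a share system for $A_e=K^{-1/p}\,\mathrm{SDP}\cdot S_e$. Theorem 3.1 gives the upper bound.

For the lower bound, fix $d>\max\{m,4/\varepsilon\}$ and let constants depend on $d$. Draw the means independently and uniformly from $[0,1]^d$, and take $\Sigma_k=I$. By a union bound, all distances are $\gtrsim C^{-2/d}$ with probability at least $1/2$. The matrix $X=(m/d)I$ then gives $\mathrm{SDP}\gtrsim C^{-4/d}$.

Put $\zeta=(\log C/C)^{2/m}$. For fixed $T$, the projected means fall into $J\lesssim\zeta^{-m}$ cubes of side $\zeta$. By Maclaurin's inequality, the probability that they fall into distinct cubes is largest for the uniform distribution on the cubes. It is therefore at most $\exp(-K/J)=\exp(-\Omega(\log^2C))$.

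A $\zeta$-net of $\mathcal S$ has $C^{O(1)}$ points. So with probability $1-o(1)$, every $T\in\mathcal S$ brings two means within $O(\zeta)$ of each other, and $\mathrm{OPT}\lesssim\zeta^2$. For large $C$ both events occur with positive probability, and then $\mathrm{SDP}/\mathrm{OPT}\ge C^{4/m-\varepsilon}$. ∎

## D PROOF OF COROLLARY 6.1

If the released statistics violate the assumptions of Section 2, output a fixed projection. Privacy follows from post-processing of the release in [1, Theorem 4.2].

On the event (8), and for large $c$, we have $S_e/2\preceq\hat S_e\preceq2S_e$ and $\|\hat\delta_e-\delta_e\|\le\zeta\sqrt\lambda$, where $\zeta=\frac18\sqrt{\mathrm{OPT}/\Gamma}$. Since $v_e(TT^T)\ge\lambda$, every $T\in\mathcal S$ satisfies

$$\sqrt{2\hat r_e(T)}\ge\sqrt{r_e(T)}-\zeta,\qquad\sqrt{r_e(T)}\ge\sqrt{\hat r_e(T)/2}-\zeta.$$

By the first inequality, the optimum of the released instance is at least $(7/8)^2\,\mathrm{OPT}/2$. By the second, a successful run has

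$$\min_e\sqrt{r_e(T)}\ge\Big(\frac7{16}-\frac18\Big)\sqrt{\mathrm{OPT}/\Gamma}\ge\frac14\sqrt{\mathrm{OPT}/\Gamma}.\qquad∎$$

## E RELATED WORK

**Smoothed criteria.** Entropic smoothing of PWCRA and its softmax weights come from [1]. At $m=2$, the critical criterion is a scaled harmonic mean of the ratios. Harmonic-mean criteria have been used as objectives for discriminant analysis, for example in [21].

**Plank theorems.** Ball [2] proved that for complex unit vectors $\delta_e$ and numbers with $\sum_et_e^2=1$, some unit vector $w$ has $|\langle w,\delta_e\rangle|\ge t_e$ for all $e$. This is a sharp existence statement for the analogue of Theorem 3.1 with $m=2$ and every $A_e$ a multiple of the identity. Our theorem loses logarithms, but it allows a different quadratic form in each denominator, covers every $m\ge2$, and is algorithmic.

**Algorithmic ideas.** Repairing one violated constraint at a time is the scheme of Moser and Tardos [13]. That a strictly superharmonic function has no local minimum is the classical principle behind Earnshaw's theorem. The weights (5) are analogous to the dual uplink powers of beamforming [16]. Strengthening a relaxation by a packing argument is the idea of spreading constraints [7]. The essential pairs adapt well-separated pair decompositions [4], and the halving of bounds follows the pattern of rescaling algorithms [6].

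**Hardness.** Karnin et al. [9] proved hardness results and a semidefinite gap for the related furthest hyperplane problem. Discretizing continuous objects whose images must collide underlies the inapproximability of low-dimensional metric embeddings [12].
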